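# The Minimal Width of Deep Gaussian Process Priors in Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide the hidden layers of a deep Gaussian process prior must be if the posterior is to exploit compositional structure. The prior of Abraham and Deo caps the width at the dimension $d$ of the domain. We show that this cap can cost the whole benefit of the structure: for sums of boundedly many ridge functions and a range of smoothnesses, the posterior attains only the $d$-dimensional rate. One more coordinate removes the obstruction. Width $d+1$ gives the one-dimensional rate for every network of univariate functions and linear combinations, however wide or deep, and width $d+t$ gives the compositional rate when the nonlinear components have at most $t$ arguments. The results apply to regression, Darcy's problem and the steady-state Schrödinger equation.

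## 1. Introduction

Statistical guarantees for deep learning are commonly stated for compositional signals, built by iterating functions of a few variables each. For such signals, neural networks [19] and deep Gaussian process (DGP) priors [6, 9, 4] achieve rates that do not depend on the ambient dimension $d$. Abraham and Deo [1] carried this theory over to nonlinear inverse problems.

These guarantees require the prior to be at least as wide as the signal. In [9] the width is random and unbounded, and the fixed-width prior of [4] must dominate the true widths. In [1], every layer has width at most $d$. This is presented as no loss of generality, since each layer only sees a $d$-dimensional image of the domain [1, Section 2.4]. The authors add that the prior can be adjusted to any known bound on the true widths.

We ask what this cap costs, and which cap costs nothing. The dimension argument is inconclusive, because coordinates on the image depend on all the earlier layers, and passing to them destroys sparsity. Nor is it clear that any cap depending only on $d$ can work, since evaluating a large network seems to require storing many intermediate values. Our answer is summarised as follows.

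**"Theorem".** *Let $\Pi_W$ be the DGP prior with width capped at $W$, and measure contraction in prediction risk, ignoring factors $n^{o(1)}$.*

1. *If the truth is any fixed network of linear combinations and $\alpha$-smooth functions of at most $t$ variables, then $\Pi_{d+t}$ contracts at rate $n^{-\alpha/(2\alpha+t)}$.*
2. *In regression and in the Schrödinger problem, for a range of $\alpha$, the exact worst-case rate of $\Pi_d$ over sums of $N$ ridge functions of smoothness $\alpha$ is $n^{-\alpha/(2\alpha+d)}$. Here $N$ does not depend on $n$.*

Precise statements are in Theorems 4.1 and 5.1 and Corollary 5.2. For networks of univariate functions, the least sufficient width is therefore exactly $d+1$. In Darcy's problem, $\Pi_d$ obeys the very $L^2$ lower bound that [1] proves for Whittle–Matérn priors.

The threshold $d+1$ is familiar from the universal approximation theory of narrow ReLU networks [11, 15]; see [20] for recent work on trading width for depth. The obstruction there is topological and concerns density. No such obstruction exists here, since a single $d$-variate layer already approximates every continuous function.

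Our lower bound instead descends from the work of Vitushkin and Henkin on linear superpositions [21]. Our upper bound borrows the idea of computing in registers that are already occupied from Ben-Or and Cleve [2], catalytic computation [3], and the tree evaluation algorithm of Cook and Mertz [5].

Sections 2 and 3 describe the setting and the prior. Section 4 gives the contraction rates, Section 5 the lower bound, and Section 6 some discussion. Proofs are in Appendix A, and the PDE estimates are in Appendix B.

## 2. Setting

### 2.1. Notation

Throughout, $d\ge2$ and $\mathcal O\subset[-\frac12,\frac12]^d$ is a smooth domain. We write $C^k$ and $H^\alpha$ for the usual spaces. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$ or on the particular truth in the class considered. The symbol $\tilde O(\cdot)$ also hides powers of $\log n$. Put
$$\varepsilon_n(a)=n^{-a/(2a+1)},\qquad\text{so that}\qquad \varepsilon_n(\alpha/t)=n^{-\alpha/(2\alpha+t)}.$$

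### 2.2. The Statistical Inverse Problems

We observe $D_n=(Y_i,X_i)_{i\le n}$ with $Y_i=\mathcal G(\theta)(X_i)+\epsilon_i$. The $X_i$ are uniform on $\mathcal O$, the $\epsilon_i$ are standard normal, and all are independent. We consider three forward maps, each with a smoothing order $\kappa$.

- **(R) Regression**, $\kappa=0$. Here $\mathcal G(\theta)=\theta$.
- **(D) Darcy's problem**, $\kappa=1$. Here $\mathcal G(\theta)$ solves $\nabla\cdot(f\nabla u)=g$ with zero boundary values, where $f=K_{\min}+e^\theta$, $K_{\min}>0$, and $g$ is smooth and strictly positive.
- **(S) The Schrödinger problem**, $\kappa=2$. Here $\mathcal G(\theta)$ solves $\frac12\Delta u=e^\theta u$ with smooth, strictly positive boundary values.

On bounded sets of $L^\infty$, the maximum principle and the energy estimate give
$$\|\mathcal G(\theta)\|_\infty\lesssim1,\qquad\|\mathcal G(\theta_1)-\mathcal G(\theta_2)\|_{L^2}\lesssim\|\theta_1-\theta_2\|_\infty.\tag{2.1}$$

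### 2.3. Compositional Functions

A *network* is a finite sequence of functions $y_v$, called nodes, beginning with the coordinates $x_1,\dots,x_d$. Given $K\ge1$, each later node is one of the following:

- a linear combination of earlier nodes, with coefficients in $[-K,K]$;
- a *gate* $y_v=G_v\big((y_w)_{w\in S_v}\big)$, where $S_v$ is a set of $t_v$ earlier nodes and $\|G_v\|_{H^{\alpha_v}(\mathbb R^{t_v})}\le K$.

The *architecture* $\mathcal A$ records the graph and the numbers $\alpha_v$. Its *arity* is $t=\max_v t_v$ and its *exponent* is $a=\min_v\alpha_v/t_v$, both taken over gates. Let $\Theta(\mathcal A,K)$ be the set of final nodes $\theta$ with $\|\theta\|_{L^\infty(\mathcal O)}\le K$.

After extending components from cubes, these classes contain those of [1], with no restriction on width. Arity one already covers generalised additive models and the nested models of Horowitz and Mammen [13]. It also covers the ridge sums
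$$\mathcal R_{\alpha,N}(K)=\Big\{\sum_{k=1}^NF_k(\xi_k\cdot x):\ |\xi_k|=1,\ \sum_k\|F_k\|_{H^\alpha(\mathbb R)}\le K\Big\}.$$

## 3. Deep Gaussian Process Prior

We use the construction of [1] with a general cap $W\ge d$. Fix an integer $\beta\ge2$, a maximal smoothness $\alpha^+>\beta+W/2$, and $M_0\ge1$.

A *structure* $\eta$ describes a composition $\theta=g_q\circ\dots\circ g_0$, where $g_i$ is defined on $[-1,1]^{d_i}$ and has $d_{i+1}$ components. We require $d_0=d$, $d_{q+1}=1$ and $d_i\le W$. Each component of $g_i$ depends on a specified set of $t_i$ coordinates and has smoothness $\alpha_i\in[\beta+t_i/2,\alpha^+]$. Put
$$m_i=n^{t_i/(2\alpha_i+t_i)},\qquad|\mathbf d|_1=\sum_id_i.$$

Let $\gamma$ be a fixed law on structures that charges every graph and draws the $\alpha_i$ independently and uniformly given the graph. The structure hyperprior is
$$\pi(\eta)\propto\gamma(\eta)\exp\big(-\max_im_i-e^{e^{|\mathbf d|_1}}\big).$$

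Given $\eta$, the components are independent. A component of $g_i$ is $m_i^{-1/2}Z$, conditioned to have $C^\beta$-norm at most $M_0$ and, if $i<q$, supremum norm at most $1$. Here $Z$ is a centred Gaussian process whose reproducing kernel Hilbert space (RKHS) is $H^{\alpha_i}([-1,1]^{t_i})$, with norms equivalent uniformly in $\alpha_i$.

The resulting prior is $\Pi_W$. The prior of [1] is $\Pi_d$, except that we omit the boundary cutoff in the first layer, because ridge functions are not compactly supported (see Remark 5.3).

## 4. Contraction Rates

Our first result shows that the width required depends on the truth only through its arity.

**Theorem 4.1.** *Let $\mathcal A$ have arity $t$ and exponent $a$, with $\beta+t_v/2<\alpha_v\le\alpha^+$ for every gate, and assume $\alpha^+>(d+1)a$. Let $W\ge d+t$, and let $M_0$ be large enough, depending only on $\beta$ and $K$. Then in each of* (R), (D) *and* (S)*, for some $C>0$,*
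$$\sup_{\theta^*\in\Theta(\mathcal A,K)}E_{\theta^*}\Pi_W\big(\|\mathcal G(\theta)-\mathcal G(\theta^*)\|_{L^2}>(\log n)^C\varepsilon_n(a)\mid D_n\big)\to0.$$

This is the rate of [1, Theorem 4.1], with no assumption on the width of the truth. The single prior $\Pi_{2d}$ thus adapts to all such architectures of arity at most $d$. The proof also shows that $\|\theta\|_{C^\beta}=\tilde O(1)$ with high posterior probability, so the stability estimates in [1] give $L^2$-rates for $\theta$ as they do there.

The proof keeps $x$ in $d$ coordinates and does all the remaining work in one register $u\in\mathbb R^t$. The gates are smoothed at a bounded number of scales, and the corrections are accumulated from the finest scale to the coarsest. The register therefore holds only a small quantity whenever it is needed for a new calculation. That calculation distorts the stored quantity, but Lemma A.4 removes the distortion to any order without using further space.

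## 5. Sub-Optimality of Priors of Width $d$

We now show that the additional coordinate is necessary.

**Theorem 5.1.** *Let $W=d$ and $\max(\beta+\frac12,\frac{3d}2)<\alpha\le\alpha^+$. Let $\alpha/d<a<\alpha$, and assume that either*
$$\text{(i)}\ \ \alpha<\frac{2\beta^2}{\beta+1}\qquad\text{or}\qquad\text{(ii)}\ \ a>\frac\alpha2+4.$$
*There are an integer $N$, depending only on $d$ and $\alpha^+$, and functions $\theta_n^*\in\mathcal R_{\alpha,N}(K)$ such that, in each of* (R), (D) *and* (S),
$$E_{\theta_n^*}\Pi_d\big(\|\theta-\theta_n^*\|_{L^2}\le\varepsilon_n(a)^{\alpha/(\alpha+\kappa)}\mid D_n\big)\to0.$$
*In* (R) *and* (S) *we also have*
$$E_{\theta_n^*}\Pi_d\big(\|\mathcal G(\theta)-\mathcal G(\theta_n^*)\|_{L^2}\le\varepsilon_n(a)\mid D_n\big)\to0.$$

Case (i) includes all $\alpha\le2\beta-2$. It is the relevant case in [1], where the $L^2$-rates improve as $\beta$ is taken closer to $\alpha$. Case (ii) shows that the effect is not caused by a particular choice of $\beta$: for $\alpha>\max(8,3d/2)$, every admissible $\beta$ loses a power of $n$.

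**Corollary 5.2.** *Let $\beta>d$, $\beta+d/2<\alpha<2\beta^2/(\beta+1)$ and $\alpha^+>(d+1)\alpha$. Let $N$ be as above and $M_0$ large. In* (R) *and* (S)*, uniformly over $\mathcal R_{\alpha,N}(K)$ and in prediction risk:*

1. *$\Pi_{d+1}$ contracts at rate $(\log n)^Cn^{-\alpha/(2\alpha+1)}$;*
2. *$\Pi_d$ contracts at rate $(\log n)^Cn^{-\alpha/(2\alpha+d)}$, and at no polynomially faster rate.*

In the worst case, then, $\Pi_d$ does no better on ridge sums than its guarantee for an arbitrary function in $H^\alpha$. In (R), the rate of $\Pi_{d+1}$ is minimax up to logarithms, since the class contains a univariate Sobolev ball.

In Darcy's problem, letting $a\downarrow\alpha/d$ in case (i) shows that the $L^2$-exponent of $\Pi_d$ is at most
$$\frac{\alpha}{2\alpha+d}\cdot\frac{\alpha}{\alpha+1}<\frac{\alpha}{2\alpha+2+d}.$$
The right-hand side is the exponent of the lower bound for rescaled Whittle–Matérn priors in [1, Theorem 5.1].

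**Remark 5.3.** The argument for Theorem 5.1 is local. For the prior with the boundary cutoff of [1], multiply $\theta_n^*$ by a smooth bump function supported where that cutoff equals one, and work where the bump equals one.

The mechanism is as follows. We choose a truth with a very small gradient. By the chain rule, any layer to which the output is sensitive must have a Jacobian with an approximate left null vector. At width $d$ the Jacobian is square, so it also has an approximate right null vector. From that layer onwards the composition has almost forgotten one direction, and the earlier layers barely affect the output. Only one layer acts freely, whatever the depth, and one layer cannot produce many independent ridge functions.

## 6. Further Discussion

**Input connections.** The compositions in Theorem 4.1 pass $x$ unchanged through every hidden layer. This is the input-connected architecture recommended in [8], following Neal, to avoid degeneracy in very deep priors. Our construction shows that $t$ further coordinates suffice for such an architecture.

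**Limitations.** The simulating compositions have bounded but very large depth, so Theorem 4.1 is an asymptotic statement and not an algorithm. As in [1, Theorem 5.1], the lower bound is a worst-case one, and its truth depends on $n$. For $2\le t<d$ we have only located the least sufficient width between $d+1$ and $d+t$. We also do not know whether width $d$ suffices for a prior that favours depths of order $\log n$.

## Appendix A. Proofs

### A.1. Prior Mass, Model Selection and Entropy

This subsection follows the scheme of [1, 9]. Fix $0<a<\alpha^+$, and write $\varepsilon=\varepsilon_n(a)$ and $m=n\varepsilon^2=n^{1/(2a+1)}$.

The process $Z$ in layer $i$ satisfies the small ball estimate [16]
$$-\log\Pr(\|Z\|_\infty\le r)\lesssim1+r^{-2t_i/(2\alpha_i-t_i)}.$$
The constant is uniform in $\alpha_i$, by Anderson's inequality and comparison with a wavelet series. If $m_i\lesssim m$, then $\varepsilon\gtrsim m_i^{-\alpha_i/t_i}$, and so for $\omega\ge1$,
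$$-\log\Pr\big(\|m_i^{-1/2}Z\|_\infty\le\varepsilon/\omega\big)\lesssim\omega^Wm.\tag{A.1}$$
We also use the Gaussian correlation inequality, which says that symmetric convex sets are positively correlated [17, Theorem 6.2.2].

**Lemma A.1.** *Let $\bar\theta$ have a structure from a fixed finite set, with $\alpha_i>\beta+t_i/2$ and $\alpha_i/t_i\ge a$. Suppose that each component $g$ of layer $i$ satisfies*
$$\|g\|_{C^\beta}\le M_0-1,\qquad m_i\|g\|^2_{H^{\alpha_i}}\lesssim m,\qquad\|g\|_\infty\le\tfrac78\ \text{ if }i<q.$$
*Then $\Pi_W(\|\theta-\bar\theta\|_\infty\le C\varepsilon)\ge e^{-Cm}$ for some $C$.*

*Proof.* Lowering each $\alpha_i$ by at most $1/\log n$ changes $m_i$ by a bounded factor. These structures therefore have $\pi$-mass at least $e^{-Cm}$. For each of them, the event
$$\|m_i^{-1/2}Z-g\|_\infty\le\varepsilon,\qquad\|m_i^{-1/2}Z-g\|_{C^\beta}\le1$$
lies in the conditioning set. By the Cameron–Martin theorem, the correlation inequality and (A.1), its probability is at least $e^{-Cm}$. There are boundedly many components, and they are uniformly Lipschitz. ∎

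The next two lemmas assume that $\theta^*$ is bounded and that
$$\Pi_W\big(\|\mathcal G(\theta)-\mathcal G(\theta^*)\|_{L^2}\le C\varepsilon\big)\ge e^{-Cm}.\tag{A.2}$$

**Lemma A.2.** *Assume* (A.2) *and let $\omega=\omega_n\ge1$. For $C_1$ large, the following hold with expected posterior probability tending to one.*

1. *$|\mathbf d|_1\le\log\log n$ and $\max_im_i\le C_1m$. In particular, $\alpha_i/t_i\ge a-o(1)$.*
2. *Each component of layer $i$ is a sum $g'+g''$ with $\|g'\|_{H^{\alpha_i}}\le C_1\omega^W\sqrt{m/m_i}$ and $\|g''\|_\infty\le\varepsilon/\omega$.*
3. *For a given integer $s<a-\frac12$, each component has $C^s$-norm at most $C_1\sqrt m$.*

*Proof.* By (2.1), the Kullback–Leibler divergence and variation are bounded by a multiple of the squared prediction risk [17, Proposition 1.3.1]. Hence, under (A.2), events of prior mass at most $e^{-C'm}$ have vanishing posterior mass if $C'$ is large [10, Theorem 8.20]. It suffices to bound prior probabilities.

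The normalising constant of $\pi$ is at least $e^{-Cm}$, as one sees by taking $q=0$, $t_0=1$ and $\alpha_0$ near $\alpha^+$. The penalty in $\pi$ then gives (1).

Given (1), properties (2) and (3) define symmetric convex sets, so we may drop the conditioning. Borell's inequality states that $Z$ lies within supremum distance $r$ of the RKHS ball of radius $R$, except with probability at most
$$\exp\Big\{-\tfrac12\big(R-\sqrt{-2\log\Pr(\|Z\|_\infty\le r)}\big)_+^2\Big\}.$$
Together with (A.1), this gives (2). For (3), note that $\alpha_i-t_i/2\ge a-\frac12-o(1)$ stays above $s$, so $\|Z\|_{C^s}$ has uniformly Gaussian tails. A union bound over at most $\log\log n$ components completes the proof. ∎

**Lemma A.3.** *Under* (A.2)*, the posterior contracts in prediction risk at rate $\tilde O(\varepsilon)$.*

*Proof.* Take $\omega=1$ in Lemma A.2, and round the $\alpha_i$ down to a grid of mesh $1/\log n$. This leaves $e^{O((\log\log n)^2)}$ structures. The $H^b$-ball of radius $R$ on $[-1,1]^t$ has metric entropy $O((R/\varepsilon)^{t/b})$ in supremum norm. Each component therefore has entropy $O(m_i)=O(m)$ at radius $O(\varepsilon)$.

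Composition magnifies errors by at most $(q+1)M_0^q=\tilde O(1)$. So the functions satisfying (1) and (2) have entropy $O(m\log\log n)$ at radius $\tilde O(\varepsilon)$. The Hellinger distance is equivalent to the prediction risk [17, Proposition 1.3.1], and the basic contraction theorem [10, Theorem 8.9] applies. ∎

### A.2. Proof of Theorem 4.1

#### A.2.1. Removing Distortion

A *word* $w[\Psi]$ is a finite composition of $\Psi$, $\Psi^{-1}$ and dilations $u\mapsto\lambda u$ with $\lambda>0$. Call a family of smooth diffeomorphisms of $\mathbb R^t$ *tame* if each derivative of positive order of $\Psi$ and $\Psi^{-1}$ is uniformly bounded. The next lemma is a non-commutative form of Richardson extrapolation, in the spirit of composition methods for differential equations [22].

**Lemma A.4.** *For each $k\ge2$ there is a word $w_k$ such that, uniformly over any tame family,*
$$w_k[\Psi](u)=u+\Psi(0)+O\big((|u|+|\Psi(0)|)^k\big)\qquad\text{for }|u|+|\Psi(0)|\le1.$$

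*Proof.* Write $\Psi=b+\psi$ with $\psi(0)=0$. For fixed $\psi$, a word is a smooth function of $(u,b)$ that vanishes at the origin and has bounded derivatives. It therefore suffices to compare Taylor expansions. Let $O_k$ denote $O((|u|+|b|)^k)$. For $k=2$, take
$$w_2(u)=2\Psi\big(\tfrac12\Psi^{-1}(u)\big)=2b+2\psi\big(\tfrac12\psi^{-1}(u-b)\big)=u+b+O_2.$$

Suppose that $w=w_k$ equals $u+b+H(u,b)+O_{k+1}$, with $H$ a homogeneous polynomial of degree $k$. For an integer $\lambda\ge1$, let $w^{(\lambda)}(u)=\lambda^{-1}w^{\circ\lambda}(\lambda u)$, where $w^{\circ\lambda}$ is the $\lambda$-fold iterate. Then
$$w^{(\lambda)}=u+b+H_\lambda+O_{k+1},\qquad H_\lambda=\frac1\lambda\sum_{j=0}^{\lambda-1}H(\lambda u+jb,b).$$
Since $\lambda^{-1}\sum_{j<\lambda}j^p$ is a polynomial of degree $p$ in $\lambda$, the expression $H_\lambda$ is a polynomial of degree at most $k$ in $\lambda$. Its constant term $H_0=H_0(b)$ does not involve $u$. The integers $c_\lambda=(-1)^{\lambda-1}\binom{k+1}{\lambda}$, $1\le\lambda\le k+1$, satisfy $\sum c_\lambda=1$ and $\sum c_\lambda H_\lambda=H_0$.

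Now $w^{-1}\circ w^{(\lambda)}=u+H_\lambda-H_1+O_{k+1}$, and the leading terms of such maps add under composition. Hence
$$\tilde w:=w\circ\prod_{\lambda=1}^{k+1}\big(w^{-1}\circ w^{(\lambda)}\big)^{\circ c_\lambda}=u+b+H_0(b)+O_{k+1}.$$

It remains to cancel $H_0(b)$. The maps $\Psi'=\tilde w[\Psi]^{-1}\circ\Psi$ form a tame family, and $\Psi'(0)=-H_0(b)+O(|b|^{k+1})$. The last display, applied to $\Psi'$, gives $\tilde w[\Psi'](u)=u-H_0(b)+O_{k+1}$, because $k^2\ge k+1$. So we may take $w_{k+1}[\Psi]=\tilde w[\Psi']\circ\tilde w[\Psi]$. ∎

#### A.2.2. Evaluating a Network in One Register

Multiply all nodes by a small constant $c_0$, rescaling the gates accordingly, so that $|y_v|\le1/16$ on $\mathcal O$. The final node is now $c_0\theta^*$.

Let $r_0=n^{-c}$, with $c>0$ to be chosen, and let $r_l=r_{l-1}^{3/2}$. Choose $l^*$, independent of $n$, with $r_{l^*}^2\le1/n$. Let $G_v^l$ be the convolution of $G_v$ with a smooth, even, compactly supported probability density at scale $r_l$. Since $G_v$ is bounded in $C^2$,
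$$\|G_v^l\|_{H^{\alpha_v}}\lesssim1,\qquad\|G_v^l-G_v\|_\infty\lesssim r_l^2,\qquad\|\nabla^kG_v^l\|_\infty\lesssim r_l^{1-k}\quad(k\ge1).$$
Let $y_v^l$ be the nodes of the network with gates $G_v^l$. Then $y_v^l-y_v=O(r_l^2)$, so
$$\Delta_v^l:=y_v^l-y_v^{l-1}=O(\rho_l),\qquad\rho_l:=r_{l-1}^2=r_l^{4/3}.$$

A *program* is a composition of boundedly many of the following moves and their inverses. Each fixes $x$ and acts on $u\in\mathbb R^t$:

- (M1) a permutation of coordinates, or a dilation with factor in a fixed compact subset of $(0,\infty)$;
- (M2) $u\mapsto u+\lambda y_v^0(x)e_1$, with $\lambda=O(1)$;
- (M3) $u\mapsto u+\mu G_v^l(u_1,\dots,u_{t_v})e_1$, where $\mu>0$ is a small constant.

A program *realises* a map on a set if the two differ by $O(1/n)$ there. Programs are uniformly bi-Lipschitz in $u$. Realisations may therefore be inverted, and they may be composed whenever the exact maps send each set into the next.

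Call $Y:\mathcal O\to\mathbb R^t$ *$l$-loadable* if some program realises $u\mapsto u+Y(x)$ on $\{|u|\le C\rho_l\}$ for every fixed $C$. At level $0$, the moves (M1) and (M2) load combinations of the $y_v^0$ exactly, for all $u$.

**Proposition A.5.** *For every node $v$ and $1\le l\le l^*$, the function $\Delta_v^le_1$ is $l$-loadable.*

*Proof.* We use induction on $l$, and for fixed $l$ induction on $v$. Two observations are needed.

First, $l$-loadable functions of size $O(\rho_l)$ are closed under sums, changes of sign, permutations of coordinates and bounded multiples. For multiples, write the coefficient as a difference of two bounded numbers exceeding one, and conjugate by dilations.

Second, let $Y$ be a vector of bounded linear combinations of nodes for which the claim is known at all levels up to $l$. Then $Y^l$ is $l$-loadable. Indeed, load $Y^l-Y^{l-1},\dots,Y^1-Y^0,Y^0$ in this order. Before the step at level $k\ge1$, the register has size $O(\rho_k)$, as required.

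For input nodes $\Delta_v^l=0$, and for linear nodes the first observation applies. Let $v$ be a gate. Let $Y$ list its arguments, padded with zeros, and regard $G_v^l$ as a function on $\mathbb R^t$. Starting from $u=O(\rho_l)$, load $Y^l$ and apply (M3). The register now holds
$$u+Y^l+\mu G_v^l(Y^l+u)e_1=Y^{l-1}+\mu y_v^{l-1}e_1+O(\rho_l).$$
The main term on the right belongs to level $l-1$, so we may subtract it by running its loading program backwards. We then load $-(Y^l-Y^{l-1})$. Altogether we have realised, for $u=O(\rho_l)$,
$$\Psi_x(u)=u+\mu\big[G_v^l(Y^l(x)+u)-y_v^{l-1}(x)\big]e_1,\qquad\Psi_x(0)=\mu\Delta_v^l(x)e_1.$$

For small $\mu$, the maps $u\mapsto\Psi_x(r_lu)/r_l$ form a tame family. Dilations commute with this rescaling, so Lemma A.4 gives, for $u=O(\rho_l)$,
$$w_k[\Psi_x](u)=u+\mu\Delta_v^le_1+O\big(r_l(\rho_l/r_l)^k\big).$$
Since $\rho_l/r_l\le n^{-c/3}$, the error is $O(1/n)$ once $k\ge3/c$. Every intermediate point of the word has size $O(\rho_l)$, so $w_k[\Psi_x]$ is realised by a program. Thus $\mu\Delta_v^le_1$ is $l$-loadable, and hence so is $\Delta_v^le_1$. ∎

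#### A.2.3. From Programs to Prior Mass

Start from $u=0$ and load the final node at level $l^*$. This gives $u_1=c_0\theta^*(x)+O(1/n)$. Dilate to obtain $\theta^*/(4K)$, and output $4Ku_1$.

In the programs of Proposition A.5, the register always holds $o(1)$ plus, at most, a vector of node values and a term $\pm\mu y_ve_1$. For small $\mu$, all coordinates of $(x,u)$ therefore stay in $[-\frac12,\frac12]$.

Split the dilations and the moves (M2) into boundedly many small steps. The inverse of (M3) has the form $u\mapsto u+p(u_1,\dots,u_{t_v})e_1$, with $\|p\|_{H^{\alpha_v}}\to0$ uniformly as $\mu\to0$. This holds because inversion is continuous on the group of diffeomorphisms in $\mathrm{id}+H^b(\mathbb R^{t_v})$ for $b>1+t_v/2$ [14].

Each move is now a layer of width $d+t$ whose components have the form $u'+p$. Here $u'$ is one input coordinate and $\|p\|_{C^\beta}\le1/8$ on the cube. Replace $u'$ by $\chi(u')$, where $\chi$ is a fixed smooth function with $|\chi|\le3/4$ that equals the identity on $[-\frac12,\frac12]$. This does not change the composition. The first layer is $x\mapsto(\chi(x_1),\dots,\chi(x_d),0)$.

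The $C^\beta$ and supremum bounds of Lemma A.1 hold if $M_0\ge\|\chi\|_{C^\beta}+8K+2$. Adding redundant arguments where necessary, we assign parameters as follows.

| Layer | $(t_i,\alpha_i)$ | $H^{\alpha_i}$-norm of components |
|---|---|---|
| (M3) and its inverse | $(t_v,\alpha_v)$ | $O(1)$ |
| (M2) | $(d+1,\alpha^+)$ | $O(r_0^{-\lceil\alpha^+\rceil})$ |
| all others | $(1,\alpha^+)$ | $O(1)$ |

Since $\alpha^+/(d+1)>a$, we can choose $c$ so small that $m_ir_0^{-2\lceil\alpha^+\rceil}\le m$ in the second row. Lemma A.1 and (2.1) now give (A.2), uniformly over $\Theta(\mathcal A,K)$. Lemma A.3 completes the proof. ∎

### A.3. Proof of Theorem 5.1

#### A.3.1. Approximate Differential Equations

Let $Q=(-\pi,\pi)^d$. Let $\mathcal D_k$ be the span of the operators $z^\mu\partial^\nu$ with $|\mu|+|\nu|\le k$, normed by the largest absolute coefficient. We regard polynomials and polynomial vector fields as such operators.

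These operators have no zero divisors, as one sees from their leading symbols. By compactness, $\|LM\|\simeq\|L\|\|M\|$ on $\mathcal D_k$.

They also satisfy Ore's condition [18]: for nonzero $L_1,L_2\in\mathcal D_k$ there are nonzero $M_1,M_2\in\mathcal D_j$ with $M_1L_1=M_2L_2$, where $j$ depends only on $k$ and $d$. Indeed, $2\dim\mathcal D_j>\dim\mathcal D_{j+k}$ for large $j$.

For a distribution $F$ on $Q$, define
$$\|F\|_{-k}=\sup\{\langle F,\phi\rangle:\phi\in C_c^\infty(Q),\ \|\phi\|_{C^k}\le1\},\qquad\tau_k(F)=\inf_{L\in\mathcal D_k,\ \|L\|=1}\|LF\|_{-k}.$$
Thus $\tau_k(F)$ is small when $F$ nearly solves a linear PDE with polynomial coefficients. It decreases with $k$, is at most $\|F\|_{-k}$, and vanishes on polynomials of degree less than $k$.

For each $k$ there is $k'$ such that, for all nonzero $M\in\mathcal D_k$,
$$\tau_{k'}(F_1+F_2)\lesssim\tau_k(F_1)+\tau_k(F_2),\qquad\tau_{k'}(MF)\lesssim\|M\|\tau_k(F),\qquad\|M\|\tau_{k'}(F)\lesssim\tau_k(MF).\tag{A.3}$$
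For the first bound, use a common left multiple $M_1L_1=M_2L_2$ of norm one, so that $\|M_1\|,\|M_2\|\lesssim1$. For the second, write $L'M=M'L$ with $\|L'\|=1$, so that $\|M'\|\lesssim\|M\|$. For the third, use the operator $LM/\|LM\|$.

Below, all degrees and the number of applications of (A.3) are bounded in terms of $d$ and $\alpha^+$. We write $\tau$ for $\tau_k$, with an index bounded in the same way that may grow from one step to the next.

**Lemma A.6.** *Let $P:Q\to\mathbb R^d$ be a polynomial map, and let $V$ be a polynomial vector field with $\|V\|=1$ and $\|VP\|\le\rho$. For $F\in C^j$ and any polynomial $p$ of bounded degree,*
$$\tau(F\circ P)\lesssim\rho^j\sup_{P(Q)}|\nabla^j(F-p)|.$$
*Moreover, $\tau(F\circ P)=0$ if $F\in C^1$ depends on fewer than $d$ coordinates.*

*Proof.* Since $p\circ P$ is a polynomial, we may take $p=0$. We have $V(F\circ P)=\sum_\nu(VP_\nu)\,(\partial_\nu F)\circ P$. By (A.3), $\tau(F\circ P)\lesssim\rho\max_\nu\tau((\partial_\nu F)\circ P)$. Iterate this $j$ times.

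For the last claim, Cramer's rule gives a nonzero polynomial vector field of bounded degree that annihilates any $d-1$ given components of $P$. ∎

The next lemma is where squareness of the Jacobian is used.

**Lemma A.7.** *Let $J$ be a $d\times d$ polynomial matrix and $\ell\ne0$ a polynomial row vector. There is a polynomial vector $V$ of bounded degree with $\|V\|=1$ and $\|JV\|\lesssim\|\ell J\|/\|\ell\|$.*

*Proof.* If $\det J\equiv0$, take $V$ in the kernel. Otherwise let $V_0$ be the largest column of the adjugate $\operatorname{adj}J$. Then $\|JV_0\|=\|\det J\|$, and
$$\|\det J\|\,\|\ell\|\simeq\|\ell J\operatorname{adj}J\|\lesssim\|\ell J\|\,\|V_0\|.$$
Take $V=V_0/\|V_0\|$. ∎

Finally, define
$$T_k(z)=\sum_{\xi\in\{1,\dots,k+1\}^d}\cos(\xi\cdot z).$$
Suppose $L\in\mathcal D_k$ annihilates $T_k$. Distinct exponentials are linearly independent over the polynomials, so the symbol $L(z,i\xi)$ vanishes for every $\xi$ in the grid. It has degree at most $k$ in $\xi$, so $L=0$. By compactness,
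$$\tau_k(T_k)>0.\tag{A.4}$$

#### A.3.2. The Truth and the Posterior

Put $h=\varepsilon^{1/(\alpha+\kappa)}$ and
$$\theta_n^*(x)=c_1h^\alpha T_k(x/h).$$
The index $k=k(d,\alpha^+)$ is fixed in Section A.3.5. Cutting off the cosines away from $\mathcal O$ shows that $\theta_n^*\in\mathcal R_{\alpha,N}(K)$, with $N=(k+1)^d$, when $c_1$ is small.

By Lemma B.1, $\|\mathcal G(\theta_n^*)-\mathcal G(0)\|_{L^2}\lesssim\varepsilon$. So Lemma A.1, applied to $\bar\theta=0$ with $q=0$, $t_0=1$ and $\alpha_0=\alpha^+$, gives (A.2). From now on we fix a composition $\theta=g_q\circ\dots\circ g_0$ with the properties in Lemma A.2 for $\omega=e^{\sqrt{\log n}}$.

Extend its components to Euclidean space by a linear extension operator that is bounded on all the spaces used below. Pad the hidden layers with zeros to width exactly $d$. Write
$$\theta=A_i\circ\Phi_i,\qquad\Phi_i=g_{i-1}\circ\dots\circ g_0,\qquad A_i=g_q\circ\dots\circ g_i,$$
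where $\Phi_0$ is the identity and $A_{q+1}$ is the first coordinate function on $\mathbb R^d$, the output $g_q$ being padded too.

In case (i), put $s=\beta$ and $\Lambda=1$. In case (ii), let $s$ be the largest integer below $a-\frac12$, and put $\Lambda=\sqrt m$. In that case $\Lambda\le1/h$, because $2a>\alpha+\kappa$, and $2s-4>\alpha$. With
$$\delta=\Lambda h^s,\qquad\rho=h^{2s/(s+1)},$$
we have in both cases, for some $c>0$,
$$h^\alpha\le\delta\le h^2,\qquad\delta^2/\rho+\Lambda\rho^s\le2\Lambda^2h^{2s^2/(s+1)}\lesssim h^{\alpha+c}.\tag{A.5}$$

We use the composition inequality [12, Theorem A.8]
$$\|g\circ\Phi\|_{C^s}\lesssim\|g\|_{C^s}\|\Phi\|_{C^1}^s+\|g\|_{C^1}\|\Phi\|_{C^s}+\|g\|_\infty.$$
Since $q\le\log\log n$, the first and second derivatives of every $\Phi_i$ and $A_i$ are $\tilde O(1)$, and their derivatives of order $s$ are $\tilde O(\Lambda)$.

A *window* is a cube $x_0+hQ\subset\mathcal O$ with $x_0\in2\pi h\mathbb Z^d$. There are $\simeq h^{-d}$ windows. On each of them we use the variable $z=(x-x_0)/h$, in which $\theta_n^*=c_1h^\alpha T_k(z)$. Let $P_i(z)$ be the Taylor polynomial of $\Phi_i$ of degree $s-1$ at the centre. Then
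$$\|\Phi_i-P_i\|_{C^1(Q)}=\tilde O(\delta),\qquad\nabla_zP_i=\tilde O(h).$$

#### A.3.3. Only One Layer Matters

**Lemma A.8.** *On any window where $\|\theta-\theta_n^*\|_{-2}\le h^\alpha$,*
$$\tau(\theta)=\tilde O\Big(h^{\alpha+c}+\max_{i,j}\tau(g_{ij}\circ P_i)\Big),$$
*where the $g_{ij}$ are the components of $g_i$.*

*Proof.* We have $\|\theta\|_{-2}\lesssim\delta$, and $\theta$ is within $\tilde O(\delta)$ of its Taylor polynomial in $C^1(Q)$. All norms on polynomials of bounded degree are equivalent, so
$$\nabla_z\theta=\tilde O(\delta).\tag{A.6}$$

Let $\lambda_i=\sup_Q|(\nabla A_i)\circ\Phi_i|$ measure the sensitivity of the output to $\Phi_i$. Note that $\lambda_{q+1}=1>\delta/\rho$. Let $i\ge0$ be the least index with $\lambda_{i+1}>\delta/\rho$, and write $P=P_i$. Either $i=0$, in which case $\Phi_i=P$, or $\lambda_i\le\delta/\rho$. In both cases, expanding $A_i$ around $\Phi_i$ gives
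$$\theta=A_i\circ P+\tilde O(\delta^2/\rho).\tag{A.7}$$

Let $G$ and $B$ be the Taylor polynomials of degree $s-1$ of $g_i$ at $\Phi_i(x_0)$ and of $A_{i+1}$ at $\Phi_{i+1}(x_0)$. Put $R=G\circ P$ and $\ell=(\nabla B)\circ R$, both polynomials in $z$. Taylor's theorem gives
$$g_i\circ P-R=\tilde O(\delta),\qquad\|\Phi_{i+1}-R\|_{C^1(Q)}=\tilde O(\delta),\qquad\ell-(\nabla A_{i+1})\circ\Phi_{i+1}=\tilde O(\delta/h).\tag{A.8}$$
Expanding $A_{i+1}$ around $R$, we obtain
$$A_i\circ P=A_{i+1}\circ R+\ell\cdot(g_i\circ P-R)+\tilde O(\delta^2/h).\tag{A.9}$$

Since $\rho/h$ is a positive power of $h$, (A.8) and the choice of $i$ give $\|\ell\|\gtrsim\delta/\rho$. By the chain rule, (A.6), (A.8) and $\nabla_zR=\tilde O(h)$,
$$\ell\,\nabla_zR=\nabla_z\theta+\tilde O(\delta)=\tilde O(\delta).$$
Lemma A.7 now provides a vector field $V$ with $\|V\|=1$ and $\|VR\|=\tilde O(\rho)$. By Lemma A.6 with $j=s$,
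$$\tau(A_{i+1}\circ R)=\tilde O(\Lambda\rho^s).$$
Also $\|\ell\|=\tilde O(1)$, and $\ell\cdot R$ is a polynomial. Combining (A.7) and (A.9) by means of (A.3), and using (A.5), proves the lemma. ∎

#### A.3.4. Components of $d$ Variables

If $t_i<d$, then $\tau(g_{ij}\circ P_i)=0$ by Lemma A.6. The remaining components must be smooth, because the posterior penalises complexity.

**Lemma A.9.** *If $t_i=d$, the mean of $\tau(g_{ij}\circ P_i)^2$ over all windows is $\tilde O(h^{2\alpha}/\omega^2)$.*

*Proof.* Write $g_{ij}=g'+g''$ as in Lemma A.2. Then $\tau(g''\circ P_i)\lesssim\varepsilon/\omega\le h^\alpha/\omega$.

To bound $g'$, recall that $\alpha_i\ge ad-o(1)$. The function $b\mapsto h^bn^{-d/(4b+2d)}$ decreases for $b\ge ad$. Indeed, its logarithmic derivative there is at most
$$\Big(\frac1{d(2a+1)^2}-\frac{a}{(2a+1)(\alpha+\kappa)}\Big)\log n<0.$$
Hence $h^{\alpha_i}\sqrt{m/m_i}\le h^{ad-o(1)}$. Round $\alpha_i$ down to a point $b$ of a fixed grid of mesh $(ad-\alpha)/3$. Then $b>\alpha>3d/2$, and for some $c>0$,
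$$h^b\|g'\|_{H^b}\lesssim h^{\alpha+c}.\tag{A.10}$$

For each window, let $\sigma$ be $\sqrt h$ plus the least singular value of $\nabla\Phi_i(x_0)$. Let $V$ be a corresponding right singular vector, viewed as a constant vector field. Then $\|VP_i\|=\tilde O(h\sigma)$.

The image $P_i(Q)$ lies in a cube $I$ of side $h(\log n)^C$ centred at $\Phi_i(x_0)$. By the Bramble–Hilbert lemma [7], Sobolev embedding and scaling, some polynomial $p$ of degree less than $b$ satisfies
$$\sup_I|\nabla^d(g'-p)|=\tilde O\big(h^{b-3d/2}|g'|_{H^b(I)}\big),$$
where $|\cdot|_{H^b(I)}$ is the top-order Sobolev–Slobodeckij seminorm. Lemma A.6 with $j=d$ gives
$$\tau(g'\circ P_i)=\tilde O\big(\sigma^dh^{b-d/2}|g'|_{H^b(I)}\big).\tag{A.11}$$

We claim that, among windows with $\sigma\in[\sigma_0,2\sigma_0)$, at most $\tilde O(\sigma_0^{-2d})$ of the cubes $I$ contain any given point. If $\sigma_0\le2\sqrt h$, this is the bound on the total number of windows.

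Otherwise the least singular value at each such centre is at least $\sigma_0/2$. Cover $\mathcal O$ by $\tilde O(\sigma_0^{-d})$ balls of radius $\sigma_0(\log n)^{-C'}$. For large $C'$, the bound on second derivatives shows that two such centres in one ball satisfy
$$|\Phi_i(x_0)-\Phi_i(x_0')|\ge\sigma_0|x_0-x_0'|/4.$$
If their cubes meet, then $|x_0-x_0'|=\tilde O(h/\sigma_0)$. Each ball therefore contributes $\tilde O(\sigma_0^{-d})$ windows, which proves the claim.

Now square (A.11) and sum over these windows. By the claim, the sum is $\tilde O(h^{2b-d}\|g'\|_{H^b}^2)$. There are $O(\log n)$ dyadic values of $\sigma_0$, and (A.10) completes the proof. ∎

#### A.3.5. Conclusion

By Lemma A.9 and Markov's inequality, on at least half of the windows we have
$$\max_{i,j}\tau(g_{ij}\circ P_i)=\tilde O(h^\alpha/\omega)=o(h^\alpha),$$
with room to spare for any power of $\log n$.

Consider such a window. Either $\|\theta-\theta_n^*\|_{-2}>h^\alpha$, or Lemma A.8 gives $\tau_{k_0}(\theta)=o(h^\alpha)$. The index $k_0\ge2$ depends only on $d$ and $\alpha^+$, and not on $k$. Let $k$ be the index that (A.3) associates with $k_0$. In the second alternative,
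$$c_1h^\alpha\tau_k(T_k)=\tau_k(\theta_n^*)\lesssim\tau_{k_0}(\theta)+\|\theta-\theta_n^*\|_{-2}.$$
By (A.4), we have $\|\theta-\theta_n^*\|_{-2}\gtrsim h^\alpha$ in both alternatives.

Adding the corresponding test functions over these windows gives $\phi\in C_c^\infty(\mathcal O)$ with
$$\int_{\mathcal O}(\theta-\theta_n^*)\phi\gtrsim h^\alpha,\qquad\|\phi\|_{L^2}\lesssim1,\qquad\|\phi\|_{H^2}\lesssim h^{-2}.$$
Therefore $\|\theta-\theta_n^*\|_{L^2}\gtrsim h^\alpha=\varepsilon^{\alpha/(\alpha+\kappa)}$. In (S), Lemma B.2 also gives
$$\|\mathcal G(\theta)-\mathcal G(\theta_n^*)\|_{L^2}\ge(\log n)^{-C}h^{\alpha+2}=(\log n)^{-C}\varepsilon.$$
These bounds hold on an event of posterior probability tending to one. The conditions on $a$ are open, so running the argument with a slightly smaller $a$ absorbs the constants and logarithms. ∎

*Proof of Corollary 5.2.* Part 1 is Theorem 4.1 with $t=1$ and $a=\alpha$. The class $\mathcal R_{\alpha,N}(K)$ is bounded in $H^\alpha([-1,1]^d)$. So Lemma A.1, with $q=0$, $t_0=d$ and $a=\alpha/d$, and Lemma A.3 give the upper bound in part 2. The lower bound is Theorem 5.1(i) with $a\downarrow\alpha/d$. ∎

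## Appendix B. PDE Results

**Lemma B.1.** *For $\theta_n^*$ as in Section A.3.2, $\|\mathcal G(\theta_n^*)-\mathcal G(0)\|_{L^2}\lesssim h^{\alpha+\kappa}$.*

*Proof.* This is immediate in (R). Otherwise let $u_0=\mathcal G(0)$, which is smooth, and let $w=\mathcal G(\theta_n^*)-u_0$. Let $v$ solve $Lv=w$ with zero boundary values, where $L$ is the elliptic operator with parameter $\theta_n^*$. Since $\|\theta_n^*\|_{C^1}\lesssim1$, we have $\|v\|_{H^2}\lesssim\|w\|_{L^2}$. Integration by parts gives
$$\|w\|_{L^2}^2=\int(e^{\theta_n^*}-1)\,\nabla u_0\cdot\nabla v\quad\text{in (D)},\qquad\|w\|_{L^2}^2=\int(e^{\theta_n^*}-1)\,u_0v\quad\text{in (S)}.$$
Here $e^{\theta_n^*}-1=\theta_n^*+O(h^{2\alpha})$, and $2\alpha\ge\alpha+\kappa$.

Every frequency of $T_k$ has $\xi_1\ge1$, so $\theta_n^*$ is the $\kappa$-th derivative in $x_1$ of a function of size $O(h^{\alpha+\kappa})$. Integrate by parts $\kappa$ times. In (S), the first boundary term vanishes because $v=0$ on $\partial\mathcal O$. The trace theorem bounds the remaining boundary term in each case. This gives $\|w\|_{L^2}^2\lesssim h^{\alpha+\kappa}\|v\|_{H^2}$, and the lemma follows. ∎

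**Lemma B.2.** *In* (S)*, suppose that $\|\theta\|_\infty\le M_0$, $\|\theta\|_{C^2}=\tilde O(1)$ and $\|\theta^*\|_{C^2}\lesssim1$. Then for $\phi\in C_c^\infty(\mathcal O)$,*
$$\int(\theta-\theta^*)\phi=\tilde O\big(\|\mathcal G(\theta)-\mathcal G(\theta^*)\|_{L^2}\|\phi\|_{H^2}\big).$$

*Proof.* Let $u^*=\mathcal G(\theta^*)$ and $w=\mathcal G(\theta)-u^*$. Then $\frac12\Delta w-e^\theta w=(e^\theta-e^{\theta^*})u^*$, and so
$$\theta-\theta^*=\psi\,\big(\tfrac12\Delta w-e^\theta w\big),\qquad\frac1\psi=u^*\int_0^1e^{\theta^*+r(\theta-\theta^*)}\,dr.$$
The function $u^*$ is bounded below by the Feynman–Kac formula, and is bounded in $C^2$ by Schauder's estimates. Hence $\|\psi\|_{C^2}=\tilde O(1)$. Moving the Laplacian onto $\psi\phi$ proves the claim. ∎
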